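# A Short Proof of the Variational Bernstein–von Mises Theorem under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes (VB) approximates a posterior by its closest product density. A theorem of Wang and Blei describes this approximation in misspecified models: the VB posterior is asymptotically normal around the best-fitting parameter, and so is its mean. We give a short, self-contained proof. The idea is to condition the VB posterior on a cube. This keeps it a product density and confines it to a region where the exact posterior is nearly Gaussian. The proof uses no Γ-convergence, no argmax theorem and no classical Bernstein–von Mises theorem, and it covers the whole mean-field family. Three examples show that the printed statement, read literally, needs qualification. Two of the qualifications are conditions that the original proof already uses. The third concerns almost sure convergence of the mean, which is false as stated and which we prove under a stronger assumption.

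## 1 Introduction

Bayesian inference rests on the posterior, which is often too expensive to compute. Mean-field VB settles for the product density that is closest to it in Kullback–Leibler (KL) divergence. Wang and Blei [1] identified the large-sample limit of this density when the model does not contain the truth.

Their conclusion is easy to guess. The rescaled posterior becomes Gaussian, so its best product approximation should approach that of a Gaussian. The proof is hard because the Gaussian approximation is local, while the KL divergence integrates the log posterior over the whole space. Must we control the log posterior far from its center? We show that we need not.

**Main idea.** Let $x_1,\dots,x_n$ be i.i.d. from a distribution $P_0$ with density $p_0$. Fit a model $p(x\mid\theta)$, $\theta\in\mathbb R^d$, with prior density $p(\theta)$. Let $\mathcal Q$ be the set of all product densities on $\mathbb R^d$, and define

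$$\theta^*=\arg\min_\theta \mathrm{KL}\big(p_0\,\|\,p(\cdot\mid\theta)\big),\qquad q^*\in\arg\min_{q\in\mathcal Q}\mathrm{KL}\big(q\,\|\,p(\cdot\mid x_{1:n})\big).$$

The first minimum is finite. The VB posterior $q^*$ is any measurable choice of global minimizer, and $\hat\theta_{\rm VB}$ is its mean.

The proof combines three facts.

1. Each factor of $q^*$ is at most $e^K$ times the corresponding posterior marginal, where $K$ is the optimal KL value. So $q^*$ inherits the tails of the exact posterior.
2. A product density conditioned on a cube is again a product density. So we can discard the tails and stay in $\mathcal Q$.
3. For a Gaussian target, the excess KL value of a product density is a sum of two nonnegative terms. One controls its shape and the other its mean.

Section 2.1 states the theorem, and Appendix A proves it. Sections 2.2 and 2.3 record consequences. Section 2.4 explains how the statement differs from the printed one.

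**Related work.** Two lines of work bear on this paper.

The first is the limit theory of VB. The proof in [1] follows [2]. It passes through the misspecified Bernstein–von Mises theorem [3], a separate consistency argument, Γ-convergence and an argmax theorem, and it imposes technical conditions on the variational family. Han and Yang [4] and Zhang and Yang [5] obtain explicit rates, using global bounds on third derivatives and a sub-Gaussian tail estimate for $q^*$. Sheng et al. [6] treat strongly log-concave posteriors by optimal transport. Nguyen et al. [7] give a short proof of consistency alone.

The simplest proof of normality that we know is by Avella Medina et al. [8]. It covers only Gaussian variational families. It also assumes that the rescaled variational parameters are tight, and that the remainder in the likelihood expansion is negligible when integrated over the whole space. Like [8], we compare objective values and finish with Pinsker's inequality, but we need none of these three restrictions.

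The second line concerns the mean-field objective itself. The marginal bound in fact 1 is Lee's "squashing" inequality [9, §6], with its constant written as $e^K$. Fact 3 is a close relative of the relaxed triangle inequality of [4, Lemma 5]. Bounding the optimal value with a product density supported on a box appears in [10]. We claim no novelty for these tools, and we prove what we use. Our contribution is to combine them with the conditioning step, so that the log likelihood is never expanded outside a cube.

## 2 Variational Bayes under model misspecification

### 2.1 The VB posterior and its mean

Throughout, $\|\cdot\|$ is the maximum norm, and $\mathbb E$, $o_P$ and $O_P$ refer to $P_0$. Write

$$y(\theta,x)=\log\frac{p(x\mid\theta)}{p(x\mid\theta^*)},\qquad \ell_n(\theta)=\sum_{i=1}^n y(\theta,x_i).$$

We begin with the three assumptions of [1].

**Assumption 1 (Prior mass).** Near $\theta^*$, the prior density is positive and continuous.

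Wang and Blei also bound the second derivative of the log prior. We do not need that bound.

**Assumption 2 (Consistent testability).** For each $\epsilon>0$ there are tests $\phi_n$ with

$$\alpha_n:=\mathbb E\phi_n\to0,\qquad \beta_n:=\sup_{\|\theta-\theta^*\|\ge\epsilon}\mathbb E\big[(1-\phi_n)e^{\ell_n(\theta)}\big]\to0 .$$

**Assumption 3 (Local asymptotic normality).** The positive diagonal matrices $\delta_n\to0$ give the contraction rate of the exact posterior. That is, with $\tilde\theta=\delta_n^{-1}(\theta-\theta^*)$,

$$\int_{\|\tilde\theta\|>M_n}p(\theta\mid x_{1:n})\,d\theta=o_P(1)\quad\text{for every }M_n\to\infty. \tag{1}$$

There are random vectors $\Delta_n=O_P(1)$ and a symmetric positive definite matrix $V$ such that, for every $M$,

$$\sup_{\|h\|\le M}\Big|\ell_n(\theta^*+\delta_nh)-h^\top V\Delta_n+\tfrac12h^\top Vh\Big|=o_P(1). \tag{2}$$

Display (1) is Eq. 7 of [1]. It introduces $\delta_n$ there, and their Assumption 3 uses that same sequence. The role of Assumption 2 in [1] is to support (1), and we make no further use of it. Positive definiteness is implicit in [1], where $V$ is a precision matrix.

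The claims about the mean need more, since under these assumptions the mean may not exist.

**Assumption 4 (Tails).** For $\mu$ equal to either the VB posterior or the exact posterior,

$$\int_{\|\tilde\theta\|>M_n}\|\tilde\theta\|\,\mu(\theta)\,d\theta=o_P(1)\quad\text{for every }M_n\to\infty .$$

The proof in [1, Appendix D] uses this condition for $\mu=q^*$, in the stronger form with $\|\tilde\theta\|^2$, and attributes it to their supplementary Assumption 7. We also accept it for the exact posterior, where it can be checked without solving the variational problem.

**Assumption 5 (For almost sure convergence).** For each $\epsilon>0$, the tests can be chosen with $\sum_n\alpha_n<\infty$ and $\beta_n=O(e^{-cn})$ for some $c>0$. The prior has a finite mean, and $\theta\mapsto\mathrm{KL}(p_0\,\|\,p(\cdot\mid\theta))$ is continuous at $\theta^*$.

Exponential tests are also assumed in [5]. The continuity follows from the sufficient conditions for (2) listed in [1, Appendix A].

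**Theorem 1 (Variational Bernstein–von Mises theorem).** *Suppose Assumptions 1–3 hold, and let $V'$ be the diagonal part of $V$.*

1. *The VB posterior converges weakly to the point mass at $\theta^*$, in probability.*
2. *The VB posterior of $\tilde\theta$ satisfies*
$$\big\|q^*(\tilde\theta)-\mathcal N(\tilde\theta;\Delta_n,V'^{-1})\big\|_{\rm TV}=o_P(1).$$
3. *We have $\hat\theta_{\rm VB}\to\theta^*$ in probability under Assumption 4, and almost surely under Assumption 5.*
4. *Under Assumption 4,*
$$\delta_n^{-1}(\hat\theta_{\rm VB}-\theta^*)=\Delta_n+o_P(1), \tag{3}$$
*so the left side has the same limit law as $\Delta_n$. If $\delta_n=n^{-1/2}I$ and the score $s(x)=\nabla_\theta\log p(x\mid\theta^*)$ exists as a derivative in $L^2(P_0)$, this law is $\mathcal N(0,V^{-1}\mathbb E[ss^\top]V^{-1})$.*

The last sentence spells out the setting of the covariance formula in [1]. The conditions in their Appendix A give this rate and, by dominated convergence, this derivative.

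*Proof sketch.* Center $\tilde\theta$ at $\Delta_n$. On a slowly growing cube, the ratio of the posterior to $\mathcal N(0,V^{-1})$ tends to one uniformly. Using $\mathcal N(0,V'^{-1})$, conditioned on the cube, as a candidate bounds the optimal KL value. By fact 1, $q^*$ then has almost no mass outside the cube, so conditioning it on the cube keeps it nearly optimal. Fact 3 identifies its shape and its mean. Appendix A gives every step.

### 2.2 The VB posterior predictive distribution

The predictive result [1, Theorem 2] follows at once. Let $p^{\rm pred}_{\rm VB}$ and $p^{\rm pred}_{\rm exact}$ be the mixtures of $p(\cdot\mid\theta)$ under the VB posterior and the exact posterior.

**Corollary 2.** *Suppose Assumptions 1–3 hold, $p(x\mid\theta)$ is continuous at $\theta^*$ for almost every $x$, and $c_0=\|p_0-p(\cdot\mid\theta^*)\|_{\rm TV}>0$. Then*

$$\frac{\|p^{\rm pred}_{\rm VB}-p^{\rm pred}_{\rm exact}\|_{\rm TV}}{\|p_0-p^{\rm pred}_{\rm exact}\|_{\rm TV}}=o_P(1).$$

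*Proof.* By Scheffé's lemma, the bounded function $\|p(\cdot\mid\theta)-p(\cdot\mid\theta^*)\|_{\rm TV}$ tends to zero as $\theta\to\theta^*$. Its average under either posterior is therefore $o_P(1)$. So both predictive densities converge to $p(\cdot\mid\theta^*)$. The numerator tends to $0$ and the denominator to $c_0$. ∎

### 2.3 General probabilistic models

The proofs of parts 1 and 2 and of (3) treat $\ell_n$ as an arbitrary random function. They therefore cover dependent data. They also cover the variational log likelihood that [1] uses for models with local latent variables, with $q^*$ the mean-field projection of the resulting posterior.

Wang and Blei go on to identify this projection with the $\theta$-factor of the joint mean-field optimum. We make no such claim, because the two can differ. Take $\theta\sim\mathcal N(0,1)$, $z_i\mid\theta\sim\mathcal N(\theta,1)$ and $x_i\mid z_i\sim\mathcal N(z_i,1)$. The variational likelihood is exact, so the projection has variance $2/(n+2)$. The $\theta$-factor of the joint optimum has variance $1/(n+1)$. See [4, 5] for the limit of the joint optimum.

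### 2.4 Why the statement needs these qualifications

Theorem 1 of [1] lists only Assumptions 1–3. Appendix B shows that it cannot be read literally, even when $d=1$ and VB is exact.

- **The rate.** Wang and Blei present (1) as a consequence of their assumptions. But Assumptions 1 and 2 and expansion (2) imply neither (1) nor part 2 (Example 1). So (1) must be part of the meaning of $\delta_n$.
- **The mean.** Under Assumptions 1–3, $\hat\theta_{\rm VB}$ can be undefined for every $n$ (Example 2).
- **Almost sure convergence.** It can fail under Assumptions 1–4, even with the second-moment tail condition of [1] (Example 3). The argument in [1] concerns only convergence in distribution of the rescaled mean.

Theorem 1 thus gives every conclusion except almost sure convergence under conditions that [1] already uses. That one conclusion requires a further hypothesis.

## 3 Discussion

The variational Bernstein–von Mises theorem needs the same inputs as the classical one: a local quadratic expansion and a posterior that contracts at the matching rate. The mean-field family supplies the rest. It is closed under conditioning on cubes, and its optimal factors cannot have heavier tails than the posterior marginals.

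Like [1], we study global optima. The marginal bound holds at every coordinatewise optimum, with $K$ replaced by the KL value there. To extend the theorem to such points, one would need to control that value without global optimality.

# Supplementary Material

## A Proof of Theorem 1

Let $\gamma$ be the density of $\mathcal N(0,V^{-1})$, let $g_m$ be the density of $\mathcal N(m,V'^{-1})$, and put $\kappa=\frac12\log(\det V'/\det V)$. For a density $r$ and a set $B$, write $r^B=r1_B/r(B)$. If $r\in\mathcal Q$ and $B$ is a cube, then $r^B\in\mathcal Q$.

**Lemma 3.** *Let $\pi$ be a density on $\mathbb R^d$, and let $q$ minimize $\mathrm{KL}(\cdot\,\|\,\pi)$ over $\mathcal Q$ with value $K<\infty$. Then the marginals satisfy $q_j\le e^K\pi_j$ almost everywhere. Consequently, for every $b\in\mathbb R^d$ and every nondecreasing $f\ge0$,*

$$\int f(\|u-b\|)\,q(u)\,du\le d\,e^K\int f(\|u-b\|)\,\pi(u)\,du. \tag{4}$$

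*Proof.* Let $q_{-j}$ be the product of the other factors. Put $\psi(t)=\mathrm{KL}(q_{-j}\,\|\,\pi(\cdot\mid u_j=t))\ge0$ and $C=\int\pi_je^{-\psi}$. For any density $r$ on $\mathbb R$, the chain rule gives

$$\mathrm{KL}(r\otimes q_{-j}\,\|\,\pi)=\mathrm{KL}(r\,\|\,\pi_j)+\int r\psi=\mathrm{KL}(r\,\|\,\pi_je^{-\psi}/C)-\log C .$$

Here $C>0$ because the middle expression is finite at $r=q_j$. Since $q_j$ is a minimizer, $q_j=\pi_je^{-\psi}/C$ and $K=-\log C$. Hence $q_j\le e^K\pi_j$.

For (4), bound $f(\|u-b\|)$ by $\sum_jf(|u_j-b_j|)$. Apply the marginal bound to each term, and use $f(|u_j-b_j|)\le f(\|u-b\|)$. ∎

**Lemma 4.** *If $r\in\mathcal Q$ has bounded support and mean $m$, then*

$$\mathrm{KL}(r\,\|\,\gamma)=\kappa+\mathrm{KL}(r\,\|\,g_m)+\tfrac12m^\top Vm .$$

*Proof.* Integrate

$$\log\frac{g_m(u)}{\gamma(u)}=\kappa+\tfrac12u^\top Vu-\tfrac12(u-m)^\top V'(u-m)$$

against $r$. The covariance $\Sigma$ of $r$ is diagonal, so the terms $\operatorname{tr}(V\Sigma)$ and $\operatorname{tr}(V'\Sigma)$ cancel. ∎

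*Proof of Theorem 1.* Use the coordinate $u=\tilde\theta-\Delta_n$. This change of variable acts on each coordinate separately, so it preserves $\mathcal Q$, as well as KL divergence and total variation. Let $\pi$ and $q$ be the exact and VB posterior densities of $u$, and put $K=\mathrm{KL}(q\,\|\,\pi)$. In Steps 1–4, inequalities hold with probability tending to one.

**Step 1: The posterior is nearly Gaussian on a cube.** By (2), Assumption 1 and $\Delta_n=O_P(1)$, for each fixed $R$,

$$\sup_{\|u\|\le R}\Big|\ell_n(\theta)+\log\frac{p(\theta)}{p(\theta^*)}-\tfrac12\Delta_n^\top V\Delta_n+\tfrac12u^\top Vu\Big|=o_P(1).$$

The same then holds along some deterministic sequence $R_n\to\infty$. Let $B=[-R_n,R_n]^d$. Uniformly on $B$ we have $\pi=c_n\gamma\,e^{o_P(1)}$, where $c_n$ does not depend on $u$.

Now $\gamma(B)\to1$, and $\pi(B^c)=o_P(1)$ by (1) and $\Delta_n=O_P(1)$. Integrating over $B$ gives $c_n=1+o_P(1)$. Therefore

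$$\eta:=\sup_B|\log(\pi/\gamma)|=o_P(1).$$

**Step 2: The VB posterior lives on the cube.** The candidate $g_0^B$ lies in $\mathcal Q$ and has mean zero. By Lemma 4,

$$K\le\mathrm{KL}(g_0^B\,\|\,\gamma)+\eta=\kappa-\log g_0(B)+\eta=\kappa+o_P(1). \tag{5}$$

Put $a=q(B)$. By (4), $1-a\le d\,e^K\pi(B^c)=o_P(1)$.

**Step 3: Parts 1 and 2.** On $B^c$ use $q\log(q/\pi)\ge q-\pi\ge-\pi$. On $B$ use $q=a\,q^B$ and $\pi\le e^\eta\gamma$. This gives

$$K\ge a\big[\mathrm{KL}(q^B\,\|\,\gamma)+\log a-\eta\big]-\pi(B^c).$$

Together with (5), it yields $\mathrm{KL}(q^B\,\|\,\gamma)\le\kappa+o_P(1)$. Let $m$ be the mean of $q^B$. Since $q^B\in\mathcal Q$, Lemma 4 gives

$$\mathrm{KL}(q^B\,\|\,g_m)+\tfrac12m^\top Vm=o_P(1).$$

Both terms are nonnegative, so each is $o_P(1)$. In particular $m=o_P(1)$. By Pinsker's inequality,

$$\|q-g_0\|_{\rm TV}\le(1-a)+\sqrt{\tfrac12\mathrm{KL}(q^B\,\|\,g_m)}+\|g_m-g_0\|_{\rm TV}=o_P(1).$$

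This is part 2. Part 1 follows because $\theta-\theta^*=\delta_n(u+\Delta_n)$ and $\delta_n\to0$.

**Step 4: The mean.** By (4) and (5), Assumption 4 for the exact posterior implies it for the VB posterior. When $\|\Delta_n\|\le R_n/2$, every $u\notin B$ satisfies $\|\tilde\theta\|>R_n/2$ and $\|u\|\le2\|\tilde\theta\|$. Hence $\int_{B^c}\|u\|\,q=o_P(1)$. So the mean exists with probability tending to one, and

$$\delta_n^{-1}(\hat\theta_{\rm VB}-\theta^*)-\Delta_n=a\,m+\int_{B^c}u\,q(u)\,du=o_P(1).$$

This proves (3), and with it convergence in probability in part 3.

**Step 5: The covariance in part 4.** Here $\delta_n=n^{-1/2}I$ and

$$\mathbb E\,|y(\theta,x)-(\theta-\theta^*)^\top s(x)|^2=o(\|\theta-\theta^*\|^2).$$

The definition of $\theta^*$ gives $\mathbb Ey(\theta,x)\le0$ for all $\theta$, so $\mathbb Es=0$. Let $G_n=n^{-1/2}\sum_is(x_i)$. For fixed $h$, the variable $\ell_n(\theta^*+h/\sqrt n)-h^\top G_n$ has nonpositive mean and vanishing variance. By (2),

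$$h^\top(V\Delta_n-G_n)\le\tfrac12h^\top Vh+o_P(1).$$

Take $h=\pm te_j$, divide by $t$, and let $t\downarrow0$. This gives $\Delta_n=V^{-1}G_n+o_P(1)$. The central limit theorem completes part 4.

**Step 6: Almost sure convergence in part 3.** Fix $\epsilon>0$ and take $\phi_n$ and $c$ from Assumption 5. Define

$$T_n=\int_{\|\theta-\theta^*\|>\epsilon}\|\theta-\theta^*\|\,e^{\ell_n(\theta)}p(\theta)\,d\theta,\qquad L_n=\log\int e^{\ell_n(\theta)}p(\theta)\,d\theta-K .$$

Applied in the coordinate $\theta$ with $f(t)=t1\{t>\epsilon\}$, inequality (4) gives

$$\int\|\theta-\theta^*\|\,q^*(\theta)\,d\theta\le\epsilon+d\,e^{-L_n}T_n. \tag{6}$$

By Tonelli's theorem and the finite prior mean, $\mathbb E[(1-\phi_n)T_n]=O(e^{-cn})$. So $\sum_n[\phi_n+e^{cn/2}(1-\phi_n)T_n]$ has finite expectation. Its terms tend to zero almost surely, and hence $e^{cn/2}T_n\to0$ almost surely.

Next let $r$ be uniform on a small cube around $\theta^*$, on which the prior is bounded away from zero and $\mathbb Ey(\theta,x)\ge-c/4$. On this cube $\mathbb E|y(\theta,x)|$ is bounded, because

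$$\mathbb E\Big|\log\frac{p_0(x)}{p(x\mid\theta)}\Big|\le\mathrm{KL}(p_0\,\|\,p(\cdot\mid\theta))+2 .$$

Optimality of $q^*$ and the strong law of large numbers now give, almost surely for all large $n$,

$$L_n\ge\sum_{i=1}^n\int y(\theta,x_i)\,r(\theta)\,d\theta-\mathrm{KL}\big(r\,\|\,p(\theta)\big)\ge-cn/2 .$$

So the right side of (6) tends to $\epsilon$ almost surely. Let $\epsilon\downarrow0$ along a sequence. ∎

## B Details of the examples

These examples play no part in the proof. In all three, $d=1$, so $q^*$ is the exact posterior.

Let $x=(Z,U)$, where $Z\sim\mathcal N(0,1)$ and $U$ is an independent integer-valued variable. We specify a function $y$ with $y(0,\cdot)=0$, and an integrable $w(U)$ with $\mathbb Ee^{y(\theta,x)-w(U)}\le1$ for all $\theta$. Set $p(x\mid\theta)=p_0(x)e^{y(\theta,x)-w(U)}$, and put the remaining mass on a point outside the support of $P_0$.

This is a misspecified model with log likelihood ratio $y$ and KL divergence $\mathbb Ew-\mathbb Ey(\theta,x)$. In each example $\theta^*=0$ is the unique minimizer, and (2) holds with $\delta_n=n^{-1/2}$, $V=1$ and $\Delta_n=\sqrt n\bar Z$. The priors also satisfy the derivative bound of [1].

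**Example 1 (Tests and (2) do not give the rate).** Take a standard normal prior. Let $P_0(U=k)=8^{-k}$ for $k\ge1$, and $U=0$ otherwise. With $I_k=(2^{-k},2^{1-k}]$, set $w=2^U$ and

$$y(\theta,x)=\theta Z-\tfrac12\theta^2+\sum_{k\ge1}2^{k-2}\,1\{\theta\in I_k,\ U=k\}.$$

Then $\mathbb Ey(\theta,x)\le-\theta^2/4$. The sum affects $\ell_n$ on $|\theta|\le M/\sqrt n$ only if some $U_i=k$ with $2^{-k}<M/\sqrt n$. This has probability $O(n^{-1/2})$, so (2) holds.

Only finitely many $I_k$ meet $\{|\theta|\ge\epsilon\}$. By the law of large numbers, with probability tending to one, $\ell_n(\theta)\le-n\theta^2/8$ on that whole set. The test that rejects when this fails satisfies Assumption 2.

Now take $n=8^k/16$. With probability at least $1-e^{-1/16}$, some $U_i$ equals $k$. On that event, $\ell_n\ge2^{k-3}-O_P(2^{k/2})$ throughout $I_k$, whose prior mass is of order $2^{-k}$. So the unnormalized posterior mass of $I_k$ diverges, while that of $\{|\theta|\le M/\sqrt n\}$ is $O_P(n^{-1/2})$ for every $M$. Both (1) and part 2 fail.

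**Example 2 (The mean need not exist).** Take a Cauchy prior, $w=1$, and $y=tZ-t^2/2$, where $t=\max(-1,\min(1,\theta))$. For $\epsilon\le1$, the tests $1\{|\bar Z|>\epsilon/4\}$ have exponentially small errors.

The likelihood ratio is exactly Gaussian on $[-1,1]$. With probability tending to one, it is exponentially small elsewhere. So Assumptions 1–3 hold. But for each sample the likelihood is bounded away from zero in $\theta$. The posterior therefore has Cauchy tails and no mean.

**Example 3 (Almost sure convergence can fail).** Let

$$P_0(U=2^k-1)=\frac{2^{-k}}{k(k+1)}\quad(k\ge1),$$

and $U=-1$ otherwise. Then $\mathbb EU=0$. We use two classical facts about $W_n=\sum_{i\le n}U_i$.

- Feller [11] showed that $P_0\big(W_n<-(1-\epsilon)n/\log_2n\big)\to1$ for every $\epsilon>0$.
- A mean-zero random walk on the integers is recurrent [12]. So almost surely $W_n=0$ infinitely often.

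Take a standard normal prior, $w=U+1$, and

$$y(\theta,x)=\begin{cases}\theta Z-\theta^2/2,&\theta\le1,\\ U-\exp(-\theta^4),&\theta>1.\end{cases}$$

The tests $1\{|\bar Z|>\epsilon/4\text{ or }W_n>-\sqrt n\}$ satisfy Assumption 2. On $\theta\le1$, the posterior density of $\tilde\theta$ is at most $O_P(1)$ times the $\mathcal N(\Delta_n,1)$ density. The region $\theta>1$ contributes $O_P(n^{3/2}e^{-\sqrt n})$ to the posterior expectation of $1+\tilde\theta^2$. So Assumptions 1–4 hold, the last even with second moments.

Now consider a large $n$ with $W_n=0$. Then $\ell_n(\theta)\ge-1$ for $\theta\ge(\log n)^{1/4}$, so

$$\int_{\theta>1}e^{\ell_n(\theta)}p(\theta)\,d\theta\ge n^{-o(1)} .$$

By the law of the iterated logarithm, almost surely

$$\int_{\theta\le1}(1+|\theta|)\,e^{\ell_n(\theta)}p(\theta)\,d\theta=O\big(n^{-1/2}e^{n\bar Z^2/2}\big)\le n^{-1/2+o(1)} .$$

Hence $\limsup_n\hat\theta_{\rm VB}\ge1$ almost surely, although $\theta^*=0$.
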